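# A short proof of global convergence for a regularized factorized quasi-Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Zhang showed that their regularized factorized quasi-Newton method for nonlinear least squares satisfies $\liminf\|g_k\|=0$, where $g_k$ is the gradient at the $k$th iterate, if the initial level set is bounded and the gradient is Lipschitz continuous near it. We give a direct proof based on one estimate for a single iteration. It needs only a bounded level set and continuity of the gradient near it, and it yields the stronger conclusion $\lim\|g_k\|=0$. The same proof covers the regularized BFGS and DFP methods for continuously differentiable, strictly convex functions with a bounded initial level set.

**Mathematical subject classification:** 90C53, 65K05.

**Key words:** factorized quasi-Newton method, Armijo-type line search, global convergence.

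## 1 Introduction

This note simplifies the convergence theory of a method of Zhou and Zhang [9] for the problem

$$\min f(x)=\tfrac12\|r(x)\|^2,\qquad x\in R^n, \tag{1.1}$$

where $r:R^n\to R^m$ is differentiable with Jacobian $J$. We write $g=\nabla f=J^Tr$, and $g_k$, $J_k$ for the values at an iterate $x_k$. Vectors carry the Euclidean norm and matrices the Frobenius norm.

Factorized quasi-Newton methods [8] replace the Hessian by $B_k=(J_k+L_k)^T(J_k+L_k)$. This matrix may be singular, and no bound on its norm is available in advance. Zhou and Zhang add a shift $\mu_kI$ and allow the stepsize to exceed one when $B_k$ is large. Their main result [9, Theorem 2.6] is that $\liminf\|g_k\|=0$ if the initial level set is bounded and $g$ is Lipschitz continuous on a neighborhood of it.

Their proof uses four lemmas. After bounding the stepsizes from below, it divides according to whether $B_k$ is large infinitely often. If so, directions and stepsizes are rescaled along a subsequence, by an argument attributed to Liu [4]. If not, a separate argument by contradiction is used. The textbook theorem on gradient-related directions [2, Proposition 1.2.1] is no direct substitute, since a large $B_k$ makes the direction short even far from stationarity, and the test for enlarging the step is not the usual one.

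We show instead that every iteration with $\|g_k\|\ge\tau$ lowers $f$ by a fixed amount. Two observations make this short. First, both rules for $\mu_k$ bound the ratio $\|B_k\|/\mu_k$ at such an iteration, so they need no separate convergence arguments. Second, the tests for reducing and for enlarging the step are instances of one inequality, which cannot fail within a fixed distance of $x_k$. The rescaling, the subsequences, the contradiction and the Lipschitz condition all become unnecessary.

The tools are classical. Bounding an accepted step by a rejected one goes back to Armijo [1]. The use of uniform continuity in this context is in Ortega and Rheinboldt [6, Chapter 14], and uniform decrease away from stationary points underlies Polak's algorithm models [7]. For large $B_k$, estimate (2.6) below is essentially contained in the proof of [9, Lemma 2.5]. More recently, Mannel [5, Theorem 4.10] used gradient-dependent matrix bounds and uniform continuity to obtain $\lim\|g_k\|=0$ for a modified L-BFGS method. In that method, unlike the present one, the matrices are bounded by construction while the gradient stays away from zero.

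Section 2 states the algorithm and proves the theorem. Section 3 treats the BFGS and DFP updates.

## 2 Algorithm and global convergence

We first restate the method of [9] with its line search tests in a common form. At iteration $k$, say that a pair $(s,t)$ *passes* if

$$f(x_k+td_k)\le f(x_k+sd_k)+\delta t\,g_k^Td_k, \tag{2.1}$$

and that it *fails* otherwise.

**Algorithm 2.1** (Zhou and Zhang)

**Step 1.** Choose $x_0\in R^n$, $L_0\in R^{m\times n}$, $\delta,\rho\in(0,1)$, $\epsilon_1,\epsilon_2,M>0$, $p\ge0$ and $\beta>1/(1-\delta)$. Set $k=0$.

**Step 2.** Stop if $g_k=0$. Otherwise put $B_k=(J_k+L_k)^T(J_k+L_k)$. Write $k\in K_1$ if $\|B_k\|>\max(M,1/\|g_k\|)$, and $k\in K_2$ if not. Solve

$$(B_k+\mu_kI)d_k=-g_k,\qquad 
\mu_k=\begin{cases}\epsilon_1\|B_k\|,&k\in K_1,\\ \epsilon_2\|g_k\|^p,&k\in K_2.\end{cases} \tag{2.2}$$

**Step 3.** Choose $\alpha_k$ as follows.

- (a) If $(0,1)$ fails, $\alpha_k$ is the first of $\rho,\rho^2,\dots$ for which $(0,\alpha_k)$ passes.
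- (b) If $(0,1)$ passes and $k\in K_1$, $\alpha_k$ is the first of $1,\beta,\beta^2,\dots$ for which $(\alpha_k,\beta\alpha_k)$ fails.
- (c) If $(0,1)$ passes and $k\in K_2$, $\alpha_k=1$.

**Step 4.** Put $x_{k+1}=x_k+\alpha_kd_k$, obtain $L_{k+1}$ by any update, increase $k$ by one and return to Step 2.

**Remark 2.1.** The exponent $p$ is called $r$ in [9]. Rule (b) is written there as a maximum over powers of $\beta$. The expansion is understood to end at its first failure, in keeping with the proof of [9, Proposition 2.1], which uses that the successful trial values do not exceed $f(x_k)$.

The following hypothesis is Assumption A of [9] with the Lipschitz condition removed.

**Assumption A.** The level set $\Omega=\{x\mid f(x)\le f(x_0)\}$ is bounded, and $f$ is continuously differentiable on an open set $N\supset\Omega$.

As $f$ is continuous, $\Omega$ is compact. Hence $f$ has a minimum value $f_{\min}$, and $\|g\|\le\gamma$ on $\Omega$ for some $\gamma>0$.

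**Proposition 2.1.** *Under Assumption A, Algorithm 2.1 is well defined, its iterates lie in $\Omega$, and*

$$f(x_k)-f(x_{k+1})\ge-\delta\alpha_kg_k^Td_k>0. \tag{2.3}$$

**Proof.** Let $x_k\in\Omega$ and $g_k\ne0$. Since $B_k$ is positive semidefinite and $\mu_k>0$, (2.2) determines $d_k\neq0$, and

$$-g_k^Td_k\ge\mu_k\|d_k\|^2>0. \tag{2.4}$$

As $\delta<1$, the pair $(0,t)$ passes for all small $t>0$, so (a) terminates. In (b), each passing pair lowers the trial value of $f$ by at least $\delta|g_k^Td_k|$, so (b) terminates because $f\ge f_{\min}$. In every case the last passing pair is $(s,\alpha_k)$ for some $s$ with $f(x_k+sd_k)\le f(x_k)$. This gives (2.3) and $x_{k+1}\in\Omega$. □

**Lemma 2.2.** *Under Assumption A, for each $\tau>0$ there is $\Delta>0$ such that $f(x_k)-f(x_{k+1})\ge\Delta$ whenever $\|g_k\|\ge\tau$.*

**Proof.** Define the positive constants

$$\kappa=\max\left\{\frac1{\epsilon_1},\frac{\max(M,1/\tau)}{\epsilon_2\tau^p}\right\},\qquad c=\frac{\tau}{1+\kappa},\qquad \theta=1-\delta-\frac1\beta .$$

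Since $g$ is uniformly continuous on a compact neighborhood of $\Omega$ in $N$, there is $\eta>0$ such that

$$x\in\Omega,\ \|y-x\|\le\eta\quad\Longrightarrow\quad y\in N,\ \|g(y)-g(x)\|\le\theta c. \tag{2.5}$$

Let $\|g_k\|\ge\tau$. Either rule in (2.2) gives $\|B_k\|\le\kappa\mu_k$, so $\tau\le\|g_k\|\le(1+\kappa)\mu_k\|d_k\|$. With (2.4), this yields

$$\mu_k\|d_k\|\ge c,\qquad -g_k^Td_k\ge c\|d_k\|. \tag{2.6}$$

Every pair tested in Step 3 has $0\le s\le t/\beta$, and *such a pair passes if $t\|d_k\|\le\eta$.* Indeed, the mean value theorem, (2.5) and (2.6) give

$$\begin{aligned}
f(x_k+td_k)-f(x_k+sd_k)&\le(t-s)\,g_k^Td_k+t\theta c\|d_k\|\\
&\le\Big(1-\frac1\beta-\theta\Big)t\,g_k^Td_k=\delta t\,g_k^Td_k .
\end{aligned}$$

In case (a) the pair $(0,\alpha_k/\rho)$ failed, so $\alpha_k\|d_k\|>\rho\eta$. In case (b) the pair $(\alpha_k,\beta\alpha_k)$ failed, so $\alpha_k\|d_k\|>\eta/\beta$. In case (c), $\alpha_k\|d_k\|\ge c/\mu_k\ge c/(\epsilon_2\gamma^p)$. Hence, by (2.3) and (2.6),

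$$f(x_k)-f(x_{k+1})\ge\delta c\,\alpha_k\|d_k\|\ge\delta c\,\min\left\{\rho\eta,\ \frac\eta\beta,\ \frac{c}{\epsilon_2\gamma^p}\right\}=:\Delta. \qquad\square$$

We can now state the convergence theorem, which contains [9, Theorem 2.6].

**Theorem 2.3.** *Under Assumption A, Algorithm 2.1 either stops at a stationary point or generates an infinite sequence with*

$$\lim_{k\to\infty}\|g_k\|=0.$$

**Proof.** The values $f(x_k)$ decrease and are at least $f_{\min}$. So for each $\tau>0$, Lemma 2.2 allows at most $(f(x_0)-f_{\min})/\Delta$ indices with $\|g_k\|\ge\tau$. □

**Remark 2.2.** Suppose in addition, as in [9], that $g$ has Lipschitz constant $L$ on $N$. Fix $\eta_0>0$ such that $N$ contains all points within distance $\eta_0$ of $\Omega$. Then (2.5) holds with $\eta=\min(\eta_0,\theta c/L)$. For $\tau\le1$ we have $C_1\tau^{p+2}\le c\le1$, and hence $\Delta\ge C_2c^2$, with $C_1,C_2>0$ independent of $\tau$ and of the updates. Thus only $O(\tau^{-2p-4})$ iterations have $\|g_k\|\ge\tau$.

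## 3 Application to nonlinear optimization

Section 2 used the form (1.1) only to know that $f$ is continuous, and the factorization only to know that $B_k$ is positive semidefinite. Theorem 2.3 therefore holds for any continuous $f:R^n\to R$ satisfying Assumption A and any symmetric positive semidefinite matrices $B_k$.

The regularized BFGS and DFP methods are Algorithm 2.1 with $B_k$ generated by the respective update from $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Both updates take a symmetric positive definite $B_k$ to a symmetric positive definite $B_{k+1}$ when $s_k^Ty_k>0$ [3, Chapter 9]. This recovers [9, Corollary 3.1] without the Lipschitz condition.

**Corollary 3.1.** *Let $f:R^n\to R$ be continuously differentiable and strictly convex, let $\Omega$ be bounded, and let $B_0$ be symmetric positive definite. Then the regularized BFGS and DFP methods either stop at the unique minimizer $x^*$ of $f$ or satisfy $g_k\to0$ and $x_k\to x^*$.*

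**Proof.** If $B_k$ is positive definite and $g_k\ne0$, then $s_k\ne0$ by (2.3), and strict convexity gives $s_k^Ty_k>0$. By induction every $B_k$ is positive definite, so Theorem 2.3 applies. The only stationary point is $x^*$. An infinite sequence of iterates lies in the compact set $\Omega$ and has only stationary cluster points, so it converges to $x^*$. □

## Conclusions

For a bounded level set and a gradient continuous near it, global convergence of the method of Zhou and Zhang follows from one lower bound on the decrease in a single iteration. The bound does not depend on the quasi-Newton update, and it shows that the whole gradient sequence tends to zero. The algorithm is unchanged, so we refer to [9, Section 4] for numerical experiments.

## References

[1] L. Armijo, *Minimization of functions having Lipschitz continuous first partial derivatives.* Pacific J. Math., **16** (1966), 1–3.

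[2] D.P. Bertsekas, *Nonlinear Programming*, 2nd ed. Athena Scientific, Belmont, MA (1999).

[3] J.E. Dennis and R.B. Schnabel, *Numerical Methods for Unconstrained Optimization and Nonlinear Equations.* Prentice-Hall, Englewood Cliffs, NJ (1983).

[4] T.W. Liu, *BFGS method and its application to constrained optimization.* Ph.D. thesis, Hunan University, Changsha (2007), as cited in [9].

[5] F. Mannel, *A globalization of L-BFGS and the Barzilai–Borwein method for nonconvex unconstrained optimization.* arXiv:2401.03805 (2024).

[6] J.M. Ortega and W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables.* Academic Press, New York (1970).

[7] E. Polak, *Computational Methods in Optimization: A Unified Approach.* Academic Press, New York (1971).

[8] H. Yabe and T. Takahashi, *Factorized quasi-Newton methods for nonlinear least squares problems.* Math. Program., **51** (1991), 75–100.

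[9] W. Zhou and L. Zhang, *Global convergence of a regularized factorized quasi-Newton method for nonlinear least squares problems.* Comput. Appl. Math., **29** (2010), 195–214.
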